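# The Price of Budget Constraints in Online Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Two allocations can each respect every buyer's budget while an A/B test between them does not. We determine, up to logarithmic factors, how much precision this costs. Suppose every budget is at least $B\ge2$ times the largest item cost. We give an online experiment that never overspends and is exactly unbiased. Its worst-case variance is $1+O(\log^2B/B)$ times that of the unconstrained test, for any costs, any arrival order, and any numbers of items and buyers. Conversely, every online experiment loses a factor $1+\Omega(\log B/B)$ in worst-case mean squared error, and every offline experiment loses $1+\Omega(1/B)$, even if it is adaptive and biased. The design rests on a new balancing walk, in which an oscillator with a Cauchy-distributed frequency cancels the correlations created by budget feedback. It also handles budgets that grow over time and budgets on both sides of the market.

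## 1 Introduction

A platform that compares two allocation algorithms usually tosses a coin for each item, such as an ad impression, to decide which algorithm serves it. When buyers have budgets, this test may be impossible to run. Take two buyers with budget $B$ and $2B$ items of unit cost, and let the algorithms split the items evenly in opposite ways. Each algorithm respects both budgets, but the coins typically send one buyer about $\sqrt B$ items too many.

Guo, Yuan, Zhang, Kong, Zhu and Cai [12] formalized this problem. They choose assignment probabilities by a convex program, assign items independently, and throttle the items that overspend. They bound the bias per item by $O(m_*^{-1/3})$, where $m_*$ is the least number of items that the two allocations offer to a buyer. This bias does not average out over buyers. On disjoint copies of the example, with $m$ items in all, it can have order $m/\sqrt B$, whereas the unconstrained test has error $O(\sqrt m)$. Their paper proves no lower bound and no error guarantee for its online algorithm. The basic question therefore remains: *how much precision must an experiment give up because of budgets?*

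A rough calculation shows what the natural repairs can achieve. Holding back a margin of $\sqrt B$ from each budget increases the variance by a fraction $B^{-1/2}$. Balanced designs such as the Gram–Schmidt walk [13] keep spending within about $s$ of its mean, at a relative increase of $1/s^2$ in worst-case variance. With the margin, their total loss is $s/B+1/s^2$, which is at best of order $B^{-2/3}$.

We show that the true loss is about $1/B$. Variance depends on the *second* moments of the assignment, while a random margin is paid for through its *first* moment. In the example, split the items evenly at random with probability $1-1/(2B)$, and otherwise offer them all to one random buyer. The offers are pairwise independent, yet the expected overspend is $1/2$. The difficulty is to produce this effect for all buyers at once, with unequal costs, and without knowing the future.

Our contributions are as follows.

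- We give an online design that is always feasible and exactly unbiased. It implements any assignment probabilities that meet the budgets in expectation, with a loss of $O(\log^2B/B)$ (Theorem 4.3).
- We prove lower bounds of $\Omega(1/B)$ offline and $\Omega(\log B/B)$ online, against all designs and estimators (Theorems 5.2 and 5.4). We also prove that $B^{-2/3}$ is a real barrier when the unspent budget is concentrated (Proposition 5.3).
- We show that our design, applied to the solution of the convex program of [12], is nearly minimax among unbiased experiments on every instance (Theorem 5.1).
- We construct an online balancing walk whose covariance is that of independent assignment, up to an exponentially small relative error (Theorem 4.1). It follows that any $m$ unit vectors have 3-wise independent signs with expected imbalance $O(\log^{3/2}m)$ in every direction (Corollary 4.4).

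## 2 Related Work

**Experiments under budgets.** Basse et al. [7] and Johari et al. [14] study the bias caused by shared budgets and inventory. The budget-split design of Liu et al. [16] removes it under stability assumptions on the marketplace. We work in the fixed-allocation model of [12].

The closest later work is by Wang [19], who gives an unbiased design for comparing two matchings, including many-to-one matchings. It needs unit costs and advance knowledge of both matchings. On long alternating paths, its optimized version realizes each pair with probability about $0.29$, compared with $1/2$ in an unconstrained test. It covers capacity one, which we do not. Yamin et al. [20] apply swap rounding to a single constraint on the number of treated units.

**Online rounding.** Alaei [2] and Naor et al. [17] round fractional allocations online while approximately preserving marginal probabilities. Marginals alone do not control the variance of an estimator that sums over all buyers.

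**Vector balancing.** Harshaw et al. [13] quantify the trade-off between mean squared imbalance and worst-case variance, and Arbour et al. [4] give an online design. The feedback part of our walk is a version of the self-balancing walk of Alweiss, Liu and Sawhney [3]; see also [6, Section 10.1]. Optimal online discrepancy bounds appear in [15, 1]. These methods make the mean squared imbalance small, so they must correlate the assignments.

It is known that a single sum of pairwise independent signs can have bounded first absolute moment; see [5]. Bochkarev [8] proved logarithmic lower bounds for bounded orthonormal systems, and our online lower bound is a statistical relative of these. Our oscillator is a vector form of the classical Takenaka–Malmquist orthogonal system [18]. To our knowledge, using it to cancel the correlations of a balancing walk is new.

## 3 Model

### 3.1 Allocations and Objective

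There are $m$ items and $n$ budgets. Item $i$ has three options. Option $1$ follows the new allocation, option $0$ follows the old one, and option $\varnothing$ aborts the item at no cost. Option $a\in\{0,1\}$ has a known cost vector $c_i^a\in[0,1]^n$ with at most $d$ nonzero entries. It also has a fixed utility $u_i^a\in\mathbb R$, which is observed only if the option is chosen. The target is the total treatment effect
$$\tau=\sum_i(u_i^1-u_i^0).$$

Budget $j$ is a nondecreasing function $b_j(t)\ge B$, where $B\ge2$. An assignment $Z\in\{1,0,\varnothing\}^m$ is *budget-satisfying* if
$$\sum_{i\le t}c_{ij}^{Z_i}\le b_j(t)\qquad\text{for all }j,t.$$
We assume that both allocations, $Z\equiv1$ and $Z\equiv0$, are budget-satisfying. The instance and its order are arbitrary but fixed in advance.

The model of [12] has $d=1$ and constant budgets. An item on which the two allocations agree can be given utilities zero, and random utilities are handled by conditioning on them. Budgets on both sides of the market correspond to $d=2$. Rooms that are returned after at most $d$ nights are covered by making each night a budget.

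**Definition 3.1 (Experiment).** An experiment chooses $Z_1,\dots,Z_m$ in order and then outputs an estimate $\hat\tau$. It may use private randomness, the costs and budgets, and the utilities observed so far. It is *feasible* if $Z$ is always budget-satisfying. It is *online* if $Z_i$ uses no information about later items or later budget increases.

**Definition 3.2 (Experiment matrix).** An experiment matrix $X$ consists of probability vectors $x_i=(x_i^1,x_i^0,x_i^\varnothing)$ with $x_i^1,x_i^0>0$. It is *admissible* if $\sum_{i\le t}\sum_ax_i^ac_{ij}^a\le b_j(t)$ for all $j,t$.

Write
$$\Phi(X,u)=\sum_i\sum_{a\in\{0,1\}}\frac{(u_i^a)^2}{x_i^a},\qquad V(X,u)=\Phi(X,u)-\sum_i(u_i^1-u_i^0)^2 .$$
The function $\Phi$ is the objective minimized in [12]. The function $V$ is the variance of the Horvitz–Thompson estimator when items are assigned independently according to $X$ and budgets are ignored.

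The Bernoulli matrix $X_{1/2}$, with $x_i^1=x_i^0=1/2$, is always admissible. It satisfies $V(X_{1/2},u)\le\Phi(X_{1/2},u)=2\|u\|^2$. Even without budgets, no experiment improves the constant $2$ for all $m$ (Lemma A.1 with $Q=0$).

**Definition 3.3 (Price of budgets).** Fix $d$. The price $\varepsilon_{\rm off}(B)$ is the infimum of the numbers $\varepsilon\ge0$ for which some feasible experiment satisfies
$$\mathbb E(\hat\tau-\tau)^2\le2(1+\varepsilon)\|u\|^2\quad\text{for all }u\tag{1}$$
on every instance with budgets at least $B$. The price $\varepsilon_{\rm on}(B)$ is defined in the same way for online experiments.

### 3.2 Experimental Design

The design receives the rows of an admissible $X$ as the items arrive. A walk proposes options, and thinning creates a margin in each budget. A small reserve handles the rare items for which these steps fail.

**The walk.** Let $x_t$ be a probability vector on at most three options. Let $A_t$ be a matrix with one column per option, each of Euclidean norm at most $1$. Put
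$$\Gamma_t=\operatorname{diag}(x_t)-x_tx_t^\top,\qquad H_t=A_t\Gamma_tA_t^\top,$$
so that $0\preceq H_t\preceq I$. For complex $z$ with $\operatorname{Re}z\ge0$, put
$$R_t(z)=(I+zH_t/2)^{-1},\qquad U_t(z)=2R_t(z)-I=I-zH_tR_t(z).$$
Both matrices have norm at most $1$, and $U_t(z)$ is unitary when $z$ is imaginary. Let $e_a$ be the indicator vector of option $a$.

> **Algorithm 1** (parameter $0<\gamma\le1/128$).
>
> Draw a standard Cauchy variable $\rho$ and set $\lambda=\mathrm i\gamma/\rho$. Independently, draw $\psi_0$, $\operatorname{Re}\xi_0$ and $\operatorname{Im}\xi_0$ from $N(0,\frac\gamma2I_n)$. For $t=1,2,\dots$:
>
> 1. Set $\phi_t=R_t(\gamma)\psi_{t-1}+\operatorname{Re}\big(R_t(\lambda)\xi_{t-1}\big)$.
> 2. Set $\kappa_t^a=\langle A_t(e_a-x_t),\phi_t\rangle$, $\ \kappa_t=\max_a|\kappa_t^a|$, and $p_t^a=x_t^a(1+\kappa_t^a)$.
> 3. If $\kappa_t\le1$, draw $Y_t=e_a$ with probability $p_t^a$. Otherwise set $Y_t=p_t$.
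> 4. Set $\psi_t=U_t(\gamma)\psi_{t-1}-\gamma A_t(Y_t-p_t)$ and $\xi_t=U_t(\lambda)\xi_{t-1}$.

Step 2 says that $p_t=x_t+\Gamma_tA_t^\top\phi_t$, so the entries of $p_t$ sum to one. The feedback state $\psi$ steers items away from buyers who are ahead of plan. The oscillator $\xi$ never looks at the assignments.

Suppose that $B$ exceeds a sufficiently large constant $B_0(d)$. We first replace $X$ by $(1-1/B)X+X_{1/2}/B$, so that $x_i^0,x_i^1\ge1/(2B)$. We then run Algorithm 1 with columns $c_i^a/\sqrt d$, with $1/\gamma=128\ln(120B^{10})$, and with $\rho$ conditioned on $|\rho|\le B$.

**Thinning.** Let
$$s=\sqrt d\,(1+|\rho|)/\gamma,\qquad\beta=8s/B.$$
Given the walk, draw independent Bernoulli variables $T_i$ with mean $1/(1+\beta)$. Item $i$ *proposes* the option indicated by $Y_i$ if $\kappa_i\le1$ and $T_i=1$. Otherwise it proposes $\varnothing$. Let $L_j(t)$ be the total cost to budget $j$ of the first $t$ proposals.

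**The reserve.** This part uses independent randomness. For each $j$ and each integer $\ell\ge0$, list in order of arrival the options $(i,a)$ with $c_{ij}^a\in(4^{-\ell-1},4^{-\ell}]$. Cut each list into consecutive *blocks*, closing a block as soon as its mass $\sum x_i^a$ reaches $6B$.

Each item independently nominates at most one option, choosing $a\in\{0,1\}$ with probability $\nu x_i^a$, where $\nu=1/(14dB)$. A nominated option is *selected* if no earlier item nominated an option that shares a block with it. Let $\chi_i^a$ indicate selection, and let $q_i^a=\mathbb E\chi_i^a$.

**Lemma 3.4.** The selected options among the first $t$ items cost budget $j$ at most $2b_j(t)/B$. Moreover $q_i^a\ge\nu x_i^a/2$, and for all real numbers $f_i^a$,
$$\operatorname{Var}\Big(\sum_{i,a}f_i^a\frac{\chi_i^a}{q_i^a}\Big)\le56d(d+1)B\sum_{i,a}\frac{(f_i^a)^2}{x_i^a}.$$

The proof is in Appendix A, as are all other omitted proofs.

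**The assignment.** Call item $i$ *regular* if $\kappa_i\le1$ and $L_j(i)\le(1-2/B)b_j(i)$ for every budget $j$ charged by one of its options. A regular item receives its proposal. An irregular item receives its selected option, or is aborted if it has none.

### 3.3 Estimator

Let $\omega_i^a=(1+\beta)T_iY_i^a/x_i^a$. The estimator is
$$\hat\tau=\sum_i\sum_{a\in\{0,1\}}(2a-1)\,u_i^a\,\omega_i^a\Big(\mathbf 1\{i\text{ regular}\}+\mathbf 1\{i\text{ irregular}\}\frac{\chi_i^a}{q_i^a}\Big).\tag{2}$$
Only observed utilities have nonzero coefficients. When $B\le B_0(d)$, we skip the walk, declare every item irregular and set $\omega_i^a=1$.

The walk changes at most $2d$ coordinates per item, and $q_i^a$ is an explicit product over earlier items. For $d=1$ it suffices to keep one running product per block, so the experiment takes $O(1)$ arithmetic operations per item. It does not need to know $m$.

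## 4 Analysis of Bias and Variance

The following theorem is the basis of the analysis. Its bounds do not depend on $m$ or $n$.

**Theorem 4.1.** Run Algorithm 1 with $\rho$ unconditioned. Put $\delta=120e^{-1/(128\gamma)}$ and $D_t=\sum_{i\le t}A_i(Y_i-x_i)$. For every $t$ and every unit vector $v$:

(a) $\mathbb E[Y_t\mid\rho]=x_t$.

(b) $\mathbb E[(1+\kappa_t)^2\mathbf 1\{\kappa_t>1\}\mid\rho]\le\delta$.

(c) Given $\rho$, the variable $|\langle v,D_t\rangle|$ exceeds $(1+|\rho|)/\gamma$ with probability at most $\delta$, and its mean is $O((1+|\rho|)/\sqrt\gamma)$.

(d) With $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_m)$,
$$(1-2\delta)\Gamma\preceq\operatorname{Cov}(Y_1,\dots,Y_m)\preceq(1+2\delta)\Gamma .$$

The matrix $\Gamma$ is the covariance of independent assignment. Feedback alone would increase the worst-case variance by a fraction of order $\gamma$. With the oscillator, the increase is exponentially small in $1/\gamma$. The cost is the factor $1+|\rho|$ in the imbalance, whose mean after truncation at $B$ is only $O(\log B)$.

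### 4.1 Bias

**Proposition 4.2.** The experiment of Section 3 is online and feasible, and $\mathbb E\hat\tau=\tau$ for every $u$.

*Proof.* Every step uses only the current and earlier items. Fix $j$ and $t$, and let $t'\le t$ be the last regular item that charges $j$, if there is one. Regular items spend at most
$$L_j(t')\le(1-2/B)b_j(t')\le(1-2/B)b_j(t).$$
Irregular items spend at most $2b_j(t)/B$ by Lemma 3.4. This proves feasibility.

Averaging (2) over the reserve gives $\tilde\tau=\sum_{i,a}(2a-1)u_i^a\omega_i^a$. Averaging over $T_i$ and using Theorem 4.1(a) gives $\mathbb E\omega_i^a=1$. ∎

### 4.2 Variance

We can now state the main result.

**Theorem 4.3.** For each $d$ there is a constant $C_d$ such that the following holds with $\varepsilon_B=C_d\log^2B/B$. For every $B\ge2$, every instance, every admissible $X$ and every $u$, the experiment of Section 3 satisfies
$$\operatorname{Var}(\hat\tau)\le V(X,u)+\varepsilon_B\,\Phi(X,u).$$
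It also satisfies $\Pr(Z_i=a)\ge(1-\varepsilon_B)x_i^a$ for $a\in\{0,1\}$. In particular, $\varepsilon_{\rm on}(B)\le\varepsilon_B$.

The bound on $\Pr(Z_i=a)$ shows that the platform loses at most a fraction $\varepsilon_B$ of its planned revenue in expectation. In thin markets, down to $B=2$, the worst-case variance stays within a constant factor of the unconstrained one.

The walk also has a consequence outside the budget setting.

**Corollary 4.4.** Let $v_1,\dots,v_m\in\mathbb R^n$ have norm at most $1$, with $m\ge2$. There are 3-wise independent uniform signs $z_1,\dots,z_m$ such that, for every $t$ and every unit vector $v$,
$$\mathbb E\Big|\Big\langle v,\sum_{i\le t}z_iv_i\Big\rangle\Big|=O(\log^{3/2}m).$$

These signs give the Horvitz–Thompson estimator exactly its Bernoulli variance for all outcomes. Thus the trade-off of [13] nearly disappears when imbalance is measured by its first moment. The corollary fails for 4-wise independence, since the second and fourth moments then force $\mathbb E|\sum_iz_i|\ge\sqrt{m/3}$.

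## 5 Optimality

### 5.1 Offline Setting

Suppose the platform knows the instance and positive bounds $|u_i^a|\le\alpha_i^a$. Let $X^*$ minimize $\Phi(X,\alpha)$ over admissible matrices. This is the convex program of [12], with $\alpha^2$ in place of the second moments. Put $\mathrm{OPT}=V(X^*,\alpha)$. The lower bound below adapts an argument of Godambe and Joshi [11].

**Theorem 5.1.** On every instance, every feasible unbiased experiment has
$$\sup_{|u|\le\alpha}\operatorname{Var}(\hat\tau)\ge\mathrm{OPT}.$$
Our experiment, run on $X^*$, has worst-case variance at most $\mathrm{OPT}+2\varepsilon_B\|\alpha\|^2$. If $\alpha_i^1/\alpha_i^0\in[1/\Lambda,\Lambda]$ for all $i$, this is at most $(1+\Lambda\varepsilon_B)\mathrm{OPT}$.

There is therefore little to gain from optimizing over all distributions on budget-satisfying allocations, a task that [12] set aside as intractable. Some loss from budgets is unavoidable, even if bias is allowed.

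**Theorem 5.2.** For every integer $B\ge2$, we have $\varepsilon_{\rm off}(B)\ge1/(8B)$.

The next result explains why our margin has a heavy tail.

**Proposition 5.3.** Let $B\ge2$ be an integer and let $K\ge1$. Suppose a feasible experiment assigns items without looking at utilities and satisfies (1) on every instance. If each buyer's unspent budget $\Delta_j$ obeys $\mathbb E\Delta_j^2\le K(\mathbb E\Delta_j)^2$, then $\varepsilon=\Omega(K^{-1/3}B^{-2/3})$.

### 5.2 Online Setting

An online experiment does not know when its chances to correct an imbalance will end. It must therefore control imbalance at all times, and this forces a logarithm.

**Theorem 5.4.** For every integer $B\ge2$,
$$\frac{\ln(4B)}{456\,B}\le\varepsilon_{\rm on}(B)\le C_d\frac{\log^2B}{B}.$$

The lower bounds in Theorems 5.2 and 5.4 use only unit costs, constant budgets and $d=1$, so they hold in the original model of [12]. They also hold when $m$ is known.

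## 6 Conclusions

Hard budgets increase the minimax mean squared error of an A/B test by a factor $1+\tilde\Theta(1/B)$. This rate is attained online with no bias, including for growing and two-sided budgets, which [12] posed as future work.

A gap of one logarithm remains online, and of two offline. Our constants are large, and we have not tested the design on data. The guarantee concerns mean squared error. The error can be heavy-tailed, and we claim no normal approximation. As in [12], costs must be known before assignment, and the two allocations must not react to the history of the experiment.

## References

1. I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
2. S. Alaei. Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.
3. R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC 2021.
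4. D. Arbour, D. Dimmery, T. Mai, A. Rao. Online balanced experimental design. ICML 2022.
5. N. Bansal, H. Jiang, S. Singla, M. Sinha. Online vector balancing and geometric discrepancy. STOC 2020.
6. N. Bansal, A. Nikolov. Discrepancy theory: an algorithmic and geometric perspective. arXiv:2608.00140, 2026.
7. G. Basse, H. Azari Soufiani, D. Lambert. Randomization and the pernicious effects of limited budgets on auction experiments. AISTATS 2016.
8. S. V. Bochkarev. Logarithmic growth of arithmetic means of Lebesgue functions of bounded orthonormal systems. *Dokl. Akad. Nauk SSSR* 223, 1975.
9. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
10. B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.
11. V. P. Godambe, V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.* 36, 1965.
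12. Y. Guo, Y. Yuan, J. Zhang, Y. Kong, Z. Zhu, Z. Cai. Near-optimal experimental design under the budget constraint in online platforms. WWW 2023. arXiv:2302.05005.
13. C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA* 119, 2024.
14. R. Johari, H. Li, I. Liskovich, G. Weintraub. Experimental design in two-sided platforms: an analysis of bias. *Management Science*, 2022.
15. J. Kulkarni, V. Reis, T. Rothvoss. Optimal online discrepancy minimization. STOC 2024.
16. M. Liu, J. Mao, K. Kang. Trustworthy and powerful online marketplace experimentation with budget-split design. KDD 2021.
17. J. Naor, A. Srinivasan, D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. SODA 2025.
18. S. Takenaka. On the orthogonal functions and a new formula of interpolation. *Japanese J. Math.* 2, 1925.
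19. C. Wang. Experimental design for matching. arXiv:2601.21036, 2026.
20. K. Yamin, E. Kennedy, B. Wilder. Dependent randomized rounding for budget constrained experimental design. UAI 2025.

## Appendix A. Omitted Proofs

### Proof of Lemma 3.4

At most one option per block is selected. In list $(j,\ell)$, a closed block has planned cost $\sum x_i^ac_{ij}^a\ge6B\cdot4^{-\ell-1}$ and realized cost at most $4^{-\ell}$. By admissibility, the blocks closed by time $t$ cost at most $2b_j(t)/(3B)$. The open blocks cost at most $\sum_\ell4^{-\ell}=4/3\le4b_j(t)/(3B)$. This proves the first claim.

An option lies in at most $d$ blocks, each of mass at most $7B$. So an earlier nomination blocks it with probability at most $7dB\nu=1/2$. Hence $q_i^a\ge\nu x_i^a/2$.

Write $e$ for a pair $(i,a)$, and let $F=\sum_ef_e\chi_e/q_e$. Let $F_{-i}$ be its value when the nomination of item $i$ is erased. Since $F_{-i}$ does not depend on that nomination, the Efron–Stein inequality [10; 9, Theorem 3.1] gives $\operatorname{Var}F\le\sum_i\mathbb E(F-F_{-i})^2$.

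Erasing a nomination changes at most $d+1$ indicators: its own, and that of the next nominated option in each of its blocks. Conversely, $\chi_e$ can change only if $e$ is nominated, and then for at most one $i$. That $i$ is the item of $e$ if $\chi_e=1$, and the unique blocking item if $\chi_e=0$. By Cauchy–Schwarz,
$$\operatorname{Var}F\le(d+1)\sum_e\frac{f_e^2}{q_e^2}\,\nu x_e\le\frac{4(d+1)}\nu\sum_e\frac{f_e^2}{x_e}.\qquad∎$$

### Proof of Theorem 4.1

Put $\eta_t=Y_t-p_t$. Then $Y_t-x_t=F_t+G_t$, where
$$F_t=\Gamma_tA_t^\top R_t(\gamma)\psi_{t-1}+\eta_t,\qquad G_t=\Gamma_tA_t^\top\operatorname{Re}\big(R_t(\lambda)\xi_{t-1}\big).$$
Given $(\rho,\xi_0)$, the vectors $\psi_0,\eta_1,\eta_2,\dots$ are martingale differences. Each $\psi_t$ and $F_t$ is a linear function of them with deterministic coefficients. Hence $\psi_t$ and $F_t$ have mean zero given $(\rho,\xi_0)$, and they are uncorrelated with the oscillator.

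Given $\rho$, unitarity shows that $\xi_t$ has the same centered Gaussian law as $\xi_0$. This proves (a).

**Step 1: tails.** Let $\Psi$ be any of $\psi_t$, $\operatorname{Im}\xi_t$ and $\operatorname{Re}(R_t(\lambda)\xi_{t-1})$. We claim that
$$\mathbb E\big[e^{\langle\theta,\Psi\rangle/\gamma}\mid\rho\big]\le e^{2\|\theta\|^2/\gamma}\qquad\text{for }\|\theta\|\le1/2.\tag{3}$$
The last two vectors, and $\psi_0$, are centered Gaussians with covariance at most $\frac\gamma2I$, so they satisfy (3).

For $\psi_t$ we use induction. The variable $\langle\theta,A_t\eta_t\rangle$ vanishes if $\kappa_t>1$. Otherwise, given the past, it has mean zero and absolute value at most $1$. Its conditional variance is at most $2\theta^\top H_t\theta$, because $p_t\le2x_t$. Use $e^y\le1+y+y^2$ for $|y|\le1$, and apply the induction hypothesis at $U_t(\gamma)\theta$. The left side of (3) is then at most
$$\exp\big(2\theta^\top H_t\theta+2\|U_t(\gamma)\theta\|^2/\gamma\big).$$
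Since $I-U_t(\gamma)^2=2\gamma H_tR_t(\gamma)^2\succeq\gamma H_t$, this proves (3).

Taking $\theta=\pm v/16$ with $\|v\|\le1$ gives
$$\Pr\big(|\langle v,\Psi\rangle|>y\mid\rho\big)\le2e^{-y/(32\gamma)}\qquad\text{for }y\ge1/4.\tag{4}$$
Let $\mu=1/(128\gamma)\ge1$. There are at most three options, $\|A_t(e_a-x_t)\|\le2$, and $\phi_t$ has two terms. So (4) gives $\Pr(\kappa_t>y\mid\rho)\le12e^{-\mu y}$ for $y\ge1$. The expectation in (b) is therefore at most
$$48e^{-\mu}+\int_1^\infty24(1+y)e^{-\mu y}\,dy\le120e^{-\mu}=\delta .$$

**Step 2: imbalance.** The update rules give
$$\gamma A_tF_t=\psi_{t-1}-\psi_t,\qquad\gamma A_tG_t=\rho\operatorname{Im}(\xi_{t-1}-\xi_t).$$
Summing over time,
$$\gamma D_t=\psi_0-\psi_t+\rho\operatorname{Im}(\xi_0-\xi_t).$$
Applying (4) with $y=1/2$ to the four vectors gives the probability bound in (c). Taking $\theta=\pm\sqrt\gamma\,v$ in (3) gives $\mathbb E[|\langle v,\Psi\rangle|\mid\rho]=O(\sqrt\gamma)$, and hence the bound on the mean.

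**Step 3: covariance of the oscillator.** Define $K_{tt}(z)=R_t(z)$ and, for $r<t$,
$$K_{tr}(z)=R_t(z)U_{t-1}(z)\cdots U_{r+1}(z)R_r(z).$$
For fixed complex matrices $M$ and $M'$,
$$\mathbb E\big[\operatorname{Re}(M\xi_0)\operatorname{Re}(M'\xi_0)^\top\big]=\tfrac\gamma2\operatorname{Re}(MM'^*).$$
Since $\lambda$ is imaginary, $R_r(\lambda)^*=(I-\lambda H_r/2)^{-1}$. It follows that
$$U_r(\lambda)R_r(\lambda)^*=R_r(\lambda),\qquad R_r(\lambda)R_r(\lambda)^*=\operatorname{Re}R_r(\lambda).$$
Write $g_t=\operatorname{Re}(R_t(\lambda)\xi_{t-1})$. These identities give
$$\mathbb E[g_tg_r^\top\mid\rho]=\tfrac\gamma2\operatorname{Re}K_{tr}(\lambda)\qquad(r\le t).$$

The entries of $K_{tr}$ are rational functions, bounded on the closed right half-plane. Since $1/\rho$ is standard Cauchy, the law of $\lambda$ is the Poisson kernel of that half-plane at the point $\gamma$. The Poisson integral formula gives $\mathbb EK_{tr}(\lambda)=K_{tr}(\gamma)$. Hence
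$$\mathbb Eg_tg_r^\top=\tfrac\gamma2K_{tr}(\gamma),\qquad\mathbb EG_tG_r^\top=\tfrac\gamma2\,\Gamma_tA_t^\top K_{tr}(\gamma)A_r\Gamma_r.\tag{5}$$

**Step 4: nominal covariance of the feedback.** From here on, $R_t$, $U_t$ and $K_{tr}$ are evaluated at $\gamma$. Define
$$N_t=\Gamma_t-\tfrac\gamma2\Gamma_tA_t^\top(R_t^2+R_t)A_t\Gamma_t .$$
Since $H_t\preceq I$, we have $\Gamma_tA_t^\top A_t\Gamma_t\preceq\Gamma_t$, and so $N_t\succeq(1-\gamma)\Gamma_t$. The identity $\frac\gamma2H_tR_t=I-R_t$ gives $A_tN_t=R_t^2A_t\Gamma_t$.

Let $\mathbb E_0$ denote second moments computed as if the uncorrelated inputs $\psi_0,\eta_1,\eta_2,\dots$ had covariances $\frac\gamma2I,N_1,N_2,\dots$. By induction,
$$\mathbb E_0\psi_t\psi_t^\top=\tfrac\gamma2U_t^2+\gamma^2R_t^2H_t=\tfrac\gamma2I .$$
Consequently,
$$\mathbb E_0\psi_tF_t^\top=\tfrac\gamma2U_tR_tA_t\Gamma_t-\gamma R_t^2A_t\Gamma_t=-\tfrac\gamma2R_tA_t\Gamma_t .$$
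For $r<t$, propagate this identity from time $r$ by $U_{r+1},\dots,U_{t-1}$. For $r=t$, use the definition of $N_t$. In both cases,
$$\mathbb E_0F_tF_r^\top=\mathbf 1\{r=t\}\,\Gamma_t-\tfrac\gamma2\,\Gamma_tA_t^\top K_{tr}A_r\Gamma_r.\tag{6}$$
The terms containing $K_{tr}$ in (5) and (6) cancel. For the stacked vectors $F$ and $G$, we obtain
$$\mathbb E_0FF^\top+\mathbb EGG^\top=\Gamma.\tag{7}$$

**Step 5: true covariance of the feedback.** Let $M_t=\mathbb E\eta_t\eta_t^\top$. We show by induction that
$$\pm(M_t-N_t)\preceq2\delta N_t.\tag{8}$$
Put $\Pi_t=\operatorname{diag}(p_t)-p_tp_t^\top$, so that $M_t=\mathbb E[\Pi_t\mathbf 1\{\kappa_t\le1\}]$. By the definition of $p_t$ and (5),
$$\mathbb E\Pi_t=\Gamma_t-\Gamma_tA_t^\top\big(R_t\,\mathbb E[\psi_{t-1}\psi_{t-1}^\top]R_t+\tfrac\gamma2R_t\big)A_t\Gamma_t .$$
The vector $\psi_{t-1}$ is linear in the earlier inputs, so the induction hypothesis gives $\pm(\mathbb E\psi_{t-1}\psi_{t-1}^\top-\frac\gamma2I)\preceq\gamma\delta I$. Hence $\pm(\mathbb E\Pi_t-N_t)\preceq\gamma\delta\,\Gamma_t$.

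Both $\Pi_t$ and $\Gamma_t$ annihilate constant vectors. For $f$ with $\sum_ax_t^af_a=0$, Cauchy–Schwarz gives
$$|f^\top\Pi_tf|=\Big|\sum_ax_t^a(1+\kappa_t^a)f_a^2-\Big(\sum_ax_t^a\kappa_t^af_a\Big)^2\Big|\le(1+\kappa_t)^2f^\top\Gamma_tf .$$
By (b), it follows that $\pm(M_t-\mathbb E\Pi_t)\preceq\delta\Gamma_t$. Since $(1+\gamma)\Gamma_t\preceq2N_t$, this proves (8).

Finally, $F$ is linear in the uncorrelated inputs. So (8) and (7) give
$$\pm(\mathbb EFF^\top-\mathbb E_0FF^\top)\preceq2\delta\,\mathbb E_0FF^\top\preceq2\delta\,\Gamma .$$
As $F$ and $G$ are uncorrelated, (7) now proves (d). ∎

### Proof of Theorem 4.3

For $B\le B_0(d)$, the theorem follows from Lemma 3.4 by taking $C_d$ large. Assume that $B>B_0(d)$.

Mixing $X$ with $X_{1/2}$ preserves admissibility and multiplies each entry by at least $1-1/B$. It increases $V$ and $\Phi$ by at most $2\Phi/B$. It therefore suffices to prove the bounds for the mixed matrix. Our parameters satisfy
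$$\delta=B^{-10},\qquad1+\beta\le B,\qquad\mathbb E\beta=O(\sqrt d\,\log^2B/B),$$
because $1/\gamma=O(\log B)$ and $\mathbb E[\,|\rho|\mid|\rho|\le B]=O(\log B)$.

**Step 1: irregular items are rare.** Fix $\rho$, $j$ and $t$, and write $b=b_j(t)$. Before thinning, the first $t$ items would propose the cost
$$P=\sum_{i\le t}\mathbf 1\{\kappa_i\le1\}\sum_aY_i^ac_{ij}^a .$$
Since $|Y_i^a|\le(1+\kappa_i)x_i^a$ when $\kappa_i>1$,
$$P\le\sum_{i\le t}\sum_aY_i^ac_{ij}^a+\sum_{i\le t}\mathbf 1\{\kappa_i>1\}(1+\kappa_i)\sum_ax_i^ac_{ij}^a .$$
By Theorem 4.1(c), the first sum exceeds $b+s$ with probability at most $\delta$. By Theorem 4.1(b) and Markov's inequality, the second exceeds $b/B$ with probability at most $B\delta$. Outside these events, $P\le b(1+2s/B)=b(1+\beta/4)$.

Condition on such a walk, and put $g=b\beta/(1+\beta)$. Then $L_j(t)$ is a sum of independent variables in $[0,1]$, with mean at most $b-3g/4$ and variance at most $g$. For large $B$,
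$$\frac\beta{1+\beta}\ge\frac{\min(\beta,1)}2\ge\frac4{\gamma B}.$$
Thus $g\ge4/\gamma$ and $2b/B\le g/4$. To exceed $(1-2/B)b$, the sum $L_j(t)$ must exceed its mean by $g/2$. By Bernstein's inequality [9], this has probability at most
$$\exp\Big(-\frac{g^2/4}{2(g+g/6)}\Big)\le e^{-g/10}\le\delta .$$

An item involves at most $2d$ budgets. Therefore
$$\Pr(i\text{ irregular})\le\delta+2d(B+2)\delta\le B^{-8}.\tag{9}$$

**Step 2: the reserve.** We have $|\omega_i^a|\le2B^2$ if $\kappa_i\le1$, and $|\omega_i^a|\le B(1+\kappa_i)$ otherwise. By (9) and Theorem 4.1(b),
$$\mathbb E[(\omega_i^a)^2\mathbf 1\{i\text{ irregular}\}]\le5B^{-4}.$$
Condition on the walk and the thinning, and apply Lemma 3.4 with $f_i^a=(2a-1)u_i^a\omega_i^a\mathbf 1\{i\text{ irregular}\}$. The law of total variance gives
$$\operatorname{Var}\hat\tau\le\operatorname{Var}\tilde\tau+280d(d+1)B^{-3}\,\Phi .$$

**Step 3: thinning and the walk.** Let $h_i=u_i^1Y_i^1/x_i^1-u_i^0Y_i^0/x_i^0$, so that $\tilde\tau=\sum_i(1+\beta)T_ih_i$. Conditioning on the walk gives
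$$\operatorname{Var}\tilde\tau=\mathbb E\Big(\sum_ih_i-\tau\Big)^2+\sum_i\mathbb E[\beta h_i^2].$$
With $\rho$ unconditioned, Theorem 4.1(d) bounds the first term by $(1+2\delta)V$. The event $|\rho|\le B$ has probability at least $1-1/B$, so conditioning on it multiplies this bound by at most $1+2/B$.

Let $\Phi_i=\sum_{a\in\{0,1\}}(u_i^a)^2/x_i^a$. If $\kappa_i\le1$, then $p_i\le2x_i$, so the mean of $h_i^2$ given the past is at most $2\Phi_i$. Otherwise
$$h_i^2\le(1+\kappa_i)^2(|u_i^1|+|u_i^0|)^2\le(1+\kappa_i)^2\Phi_i .$$
Thus $\mathbb E[h_i^2\mid\rho]\le3\Phi_i$, and the second term is at most $3\Phi\,\mathbb E\beta$. Since $V\le\Phi$, the variance bound follows.

By Theorem 4.1(a) and (b), item $i$ proposes $a\in\{0,1\}$ with probability at least $(1-\mathbb E\beta)(1-\delta)x_i^a$. Subtracting (9) and using $x_i^a\ge1/(2B)$ gives the bound on $\Pr(Z_i=a)$. Taking $X=X_{1/2}$ gives $\varepsilon_{\rm on}(B)\le\varepsilon_B$. ∎

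### Proof of Corollary 4.4

Run Algorithm 1 with columns $\pm v_i$ and probabilities $(1/2,1/2)$, choosing $\gamma$ so that $\delta=m^{-8}$. Put $\tilde z_i=Y_i^1-Y_i^0$. Let $z_i=\tilde z_i$ if $\kappa_i\le1$, and $z_i=1$ otherwise.

Theorem 4.1(b) gives $\mathbb E[(z_i-\tilde z_i)^2\mid\rho]\le\delta$. Together with part (d), this shows that $e_{il}=\mathbb Ez_iz_l$ is $O(m^{-4})$ for $i\ne l$. By part (c), the expectation in the corollary is at most
$$\mathbb E\min\big\{m,\ O((1+|\rho|)/\sqrt\gamma)\big\}=O(\log^{3/2}m).$$

For each $i<l$, add to the law of $z$ the uniform distribution on $\{z:z_iz_l=-\operatorname{sign}e_{il}\}$ with weight $|e_{il}|$, and then normalize. All products of two distinct signs now have mean zero. The added weight is $O(m^{-2})$, so the bound is preserved.

Finally, multiply all signs by one independent uniform sign. Products of one, two or three distinct signs then have mean zero, which is 3-wise independence. ∎

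### Proof of Theorem 5.1

Let $u_i^a=\sigma_i\alpha_i^a$, with independent uniform signs $\sigma_i$. Put $p_i^a=\Pr(Z_i=a)$.

Fix the utilities of all items other than $i$. Changing $u_i^1$ alone from $-\alpha_i^1$ to $\alpha_i^1$ increases $\mathbb E\hat\tau$ by $2\alpha_i^1$. It does not affect $Z_i$, and it affects $\hat\tau$ only on the event $Z_i=1$, where $u_i^0$ is never seen. The same reasoning applies to $u_i^0$. Hence
$$\mathbb E[\hat\tau\sigma_i\mathbf 1\{Z_i=1\}]=\alpha_i^1,\qquad\mathbb E[\hat\tau\sigma_i\mathbf 1\{Z_i=0\}]=-\alpha_i^0 .$$
In particular $p_i^0,p_i^1>0$, and feasibility makes $P=(p_i^a)$ admissible. Unbiasedness also gives $\mathbb E[\hat\tau\sigma_i]=\alpha_i^1-\alpha_i^0$.

Define
$$M=\sum_i\sigma_i\Big[\alpha_i^1\Big(\frac{\mathbf 1\{Z_i=1\}}{p_i^1}-1\Big)-\alpha_i^0\Big(\frac{\mathbf 1\{Z_i=0\}}{p_i^0}-1\Big)\Big].$$
The sign $\sigma_i$ is independent of $Z_1,\dots,Z_i$ and the other signs taken together, and each bracket has mean zero. So $\mathbb EM^2=V(P,\alpha)$ and $\mathbb E[\tau M]=0$. The identities above give $\mathbb E[\hat\tau M]=V(P,\alpha)$. By Cauchy–Schwarz,
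$$\mathbb E(\hat\tau-\tau)^2\ge V(P,\alpha)\ge\mathrm{OPT}.$$

For the upper bound, $V(X,\cdot)$ is a quadratic form with nonnegative coefficients, so its maximum over $|u|\le\alpha$ is at $u=\alpha$. Also $\Phi(X^*,\alpha)\le\Phi(X_{1/2},\alpha)=2\|\alpha\|^2$. Theorem 4.3 now gives the second claim.

For the last claim, $\Phi(X,\alpha)\ge\sum_i(\alpha_i^1+\alpha_i^0)^2$. Hence $\mathrm{OPT}\ge4\sum_i\alpha_i^1\alpha_i^0\ge2\|\alpha\|^2/\Lambda$. ∎

### An information bound and the hard instances

Write $z_i=1,-1,0$ when $Z_i=1,0,\varnothing$, respectively.

**Lemma A.1.** Suppose an experiment satisfies (1) on some instance, with $\varepsilon>-1$. Let $\mathcal G$ be a set of $g$ items, and let $0\preceq Q\preceq I$ be a matrix indexed by $\mathcal G$. Fix the utilities outside $\mathcal G$, with squared norm $L$. For $\alpha>0$ and $i\in\mathcal G$, let
$$u_i^1=\alpha(h_i+\theta),\qquad u_i^0=\alpha(h_i-\theta),$$
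where $h\sim N(0,(I+Q)^{-1})$ and $\theta$ is an independent centered Gaussian of variance $g^{-1/2}$. If $r$ is the number of aborted items in $\mathcal G$ and $z=(z_i)_{i\in\mathcal G}$, then
$$\mathbb Er+\tfrac12\operatorname{tr}Q\le\mathbb E\,z^\top Qz+\varepsilon g+2\sqrt g+\frac L{2\alpha^2}.$$

*Proof.* Condition on the private randomness, and reveal $y=h+\theta z$. This vector determines everything that the experiment observes, and each $z_i$ is a function of earlier coordinates of $y$. Factoring the density in order of arrival shows that the joint density of $(\theta,y)$ is proportional to
$$\exp\Big(-\tfrac12\sqrt g\,\theta^2-\tfrac12(y-\theta z)^\top(I+Q)(y-\theta z)\Big).$$
The posterior variance of $\theta$ is therefore $1/(\sqrt g+g-r+z^\top Qz)$.

Since $\tau$ equals $2\alpha g\theta$ plus a constant, Jensen's inequality gives
$$\mathbb E(\hat\tau-\tau)^2\ge\frac{4\alpha^2g^2}{J_1},\qquad J_1=g+\sqrt g-\mathbb Er+\mathbb E\,z^\top Qz .$$
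On the other hand, $(I+Q)^{-1}\preceq I-Q/2$, so
$$2\,\mathbb E\|u\|^2\le4\alpha^2J_2,\qquad J_2=g+\sqrt g-\tfrac12\operatorname{tr}Q+\frac L{2\alpha^2}.$$
By (1), $J_1J_2\ge g^2/(1+\varepsilon)$. Therefore $J_1+J_2\ge2g/\sqrt{1+\varepsilon}\ge2g-\varepsilon g$, which is the claim. ∎

Let $k=4B$. Take $N$ copies of a market with four buyers, each with budget $B$. Buyers $1,2$ form the left side and buyers $3,4$ the right. Write $(j,j')$ for a unit-cost item that the new allocation gives to $j$ and the old one gives to $j'$.

For $t\in\{0,4,\dots,k\}$, the instance $\mathcal I_t$ has $k$ rounds. In each round, one item arrives in every copy.

- The first $t$ rounds cycle through the *crossing* items $(1,3),(3,1),(2,4),(4,2)$.
- The remaining rounds cycle through the *internal* items $(1,2),(2,1),(3,4),(4,3)$.

Both allocations spend every budget exactly.

Within one copy, index the items by round. Put $\sigma_i=(-1)^{i-1}$ and $S_\ell=\sum_{i\le\ell}\sigma_iz_i$ for $\ell\le t$. Thus $S_\ell$ is the number of items sent left minus the number sent right.

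Suppose the copy aborts $r_{\rm cr}$ crossing items and $r_{\rm in}$ internal items. One side receives $(t-r_{\rm cr}+|S_t|)/2$ crossing items and at least $(k-t)/2-r_{\rm in}$ internal items. Its total budget is $k/2$, so feasibility implies
$$|S_t|\le r_{\rm cr}+2r_{\rm in}.\tag{10}$$

### Proof of Theorem 5.2

Apply Lemma A.1 to all items of $\mathcal I_k$. Let $Q$ be block diagonal, with one block $\sigma\sigma^\top/k$ per copy. By (10),
$$z^\top Qz=\sum_{\rm copies}S_k^2/k\le\sum_{\rm copies}|S_k|\le r .$$
The lemma gives $N/2\le\varepsilon kN+2\sqrt{kN}$. Letting $N\to\infty$ yields $\varepsilon\ge1/(2k)$. ∎

### Proof of Proposition 5.3

We may assume that $\varepsilon\le1/16$. Choose a multiple $t$ of $4$ in $[1/(8\varepsilon),1/(4\varepsilon)]$. Theorem 5.2 ensures that $t\le k$. Consider $\mathcal I_t$, and let $\Delta$ be the number of aborted items in a copy. This is the copy's total unspent budget, so Minkowski's inequality gives $\mathbb E\Delta^2\le K(\mathbb E\Delta)^2$.

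For large $N$, Lemma A.1 applied to all items with $Q=0$ shows that the average of $\mathbb E\Delta$ over copies is at most $2\varepsilon k$. So at least half of the copies have $\mathbb E\Delta\le4\varepsilon k$. By (10), these copies satisfy $\mathbb ES_t^2\le64K\varepsilon^2k^2$.

Apply the lemma again to the crossing items of these copies, with blocks $\sigma\sigma^\top/t$ and all other utilities zero. The law of the assignment is unchanged. Dividing by the number of these copies and letting $N\to\infty$ gives
$$\frac12\le\frac{64K\varepsilon^2k^2}t+\varepsilon t\le512K\varepsilon^3k^2+\frac14.\qquad∎$$

### Proof of Theorem 5.4

The upper bound is Theorem 4.3. For the lower bound, take a feasible online experiment that satisfies (1).

**Step 1: every prefix is balanced.** Fix any utilities for $\mathcal I_k$, and let $r$ be the total number of aborted items on that instance. Let $t<k$ be a multiple of $4$. Give the crossing items of $\mathcal I_t$ the same utilities as in $\mathcal I_k$. Because the experiment is online, its first $t$ rounds have the same law on both instances.

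Apply Lemma A.1 to the internal items of $\mathcal I_t$, with $Q=0$. The expected number of aborted internal items is at most $\varepsilon kN+2\sqrt{kN}+L/(2\alpha^2)$. Sum (10) over copies and let $\alpha\to\infty$, which does not affect the first $t$ rounds. On $\mathcal I_k$ we obtain
$$\sum_{\rm copies}\mathbb E|S_t|\le\mathbb Er+2\varepsilon kN+4\sqrt{kN}.$$
This also holds for $t=k$, directly by (10). Every $\ell\le k$ is within $2$ of a multiple of $4$, so
$$\sum_{\rm copies}\mathbb E|S_\ell|\le\mathbb Er+2N+2\varepsilon kN+4\sqrt{kN}.\tag{11}$$
Since (11) holds for all fixed utilities, it holds under any prior.

**Step 2: a prior that tests all time scales.** For an interval $J\subseteq\{1,\dots,k\}$, let $\sigma_J$ equal $\sigma$ on $J$ and zero elsewhere. Let $Q$ have, for each copy, the block
$$\frac1{8k}\sum_J\frac{\sigma_J\sigma_J^\top}{|J|^2}.$$
By Cauchy–Schwarz, the intervals of any one length contribute at most $I$ to the sum. Hence $0\preceq Q\preceq I$. Moreover,
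$$\operatorname{tr}Q=\frac N{8k}\sum_{w=1}^k\frac{k-w+1}w\ge\frac N8(\ln k-1).$$

One copy contributes to $z^\top Qz$ the amount
$$\frac1{8k}\sum_{0\le\ell<\ell'\le k}\frac{(S_{\ell'}-S_\ell)^2}{(\ell'-\ell)^2}.$$
Every term of the sum is at most $1$. Charge it to the endpoint where $|S|$ is larger. The total charge to $\ell$ is at most
$$2\sum_{w\ge1}\min\{1,4S_\ell^2/w^2\}\le8|S_\ell|.$$
Therefore $z^\top Qz\le\frac1k\sum_{\ell=1}^k\sum_{\rm copies}|S_\ell|$.

Apply Lemma A.1 to all items of $\mathcal I_k$ with this $Q$, and use (11). The terms $\mathbb Er$ cancel, leaving
$$\frac N{16}(\ln k-1)\le2N+3\varepsilon kN+6\sqrt{kN}.$$
Letting $N\to\infty$ gives $48\varepsilon k\ge\ln k-33$. Theorem 5.2 gives $66\varepsilon k\ge33$. Adding the two inequalities yields
$$\varepsilon\ge\frac{\ln k}{114k}=\frac{\ln(4B)}{456B}.\qquad∎$$
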